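# THE INTERIOR BANDS OF EXCEPTIONALLY REGULAR LINEAR COMPLEMENTARITY PROBLEMS: A CHARACTERIZATION UP TO PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac proved that, for an exceptionally regular matrix $M$, the set $\mathcal U(\varepsilon)$ of positive solutions of $x_i(Mx+q)_i=\varepsilon$ is nonempty for every $\varepsilon>0$ and stays bounded as $\varepsilon\to0$. We determine exactly which multivalued mappings arise from $\mathcal U(\cdot)$ by coordinate projection, the order of $M$ being unrestricted. Their graphs are the closed semialgebraic sets that obey a two-sided growth bound and contain an analytically parameterized algebraic curve through all levels $\varepsilon$. After rescaling, this curve must continue beyond $\varepsilon=\infty$ under the same bound. Every such mapping already occurs for a strictly copositive, generally nonsymmetric, matrix. For these matrices, $\mathcal U(\varepsilon)$ can be homeomorphic to any nonempty compact real algebraic set, and a central path can converge more slowly than any prescribed positive power of $\varepsilon$.

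**Key words.** linear complementarity problems, central path, interior band, exceptionally regular matrices, strictly copositive matrices, universality

**AMS subject classifications.** 90C33, 90C51, 14P10

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for a vector $x$ with
$$x\ge0,\quad Mx+q\ge0,\quad x^T(Mx+q)=0.$$
Interior-point methods approach its solutions through the sets
$$\mathcal U(\varepsilon)=\{x\in R^n_{++}:\ x_i(Mx+q)_i=\varepsilon,\ i=1,\dots,n\},\qquad\varepsilon>0.\tag{1}$$
When $\mathcal U(\cdot)$ is single-valued and continuous, it describes the central path. In general it sweeps out what Zhao and Isac [18] call the interior band. For several classes of nonmonotone maps, they gave conditions for the following properties.

(a) *Every $\mathcal U(\varepsilon)$ is nonempty.*

(b) *The sets $\mathcal U(\varepsilon)$, $0<\varepsilon\le\bar\varepsilon$, are uniformly bounded for each $\bar\varepsilon$.*

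(c) *$\mathcal U(\cdot)$ is upper-semicontinuous.*

(d) *$\mathcal U(\cdot)$ is continuous if it is single-valued.*

For the LCP, they obtained (a) and (b) for every $q$ when $M$ is exceptionally regular, and in particular when $M$ is strictly semimonotone or strictly copositive [18, Corollary 4.9]. We ask how much more can be concluded from these hypotheses.

More is known under additional assumptions. Kojima, Megiddo, and Noma [13] obtained unique trajectories for $P_0$-functions under a properness condition. Stoer and Wechs [15] proved that, for sufficient matrices, the path is analytic in $\sqrt\varepsilon$ up to $\varepsilon=0$. For certain semimonotone problems, Sard's theorem gives smooth paths for generic parameters [17]. For fixed data, Browder's theorem [5] gives a connected set joining any two levels. Central paths in linear and semidefinite programming have also been studied as algebraic curves [2, 3, 11]. None of these results identifies the mappings (1) that actually occur.

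The main result of this paper, Theorem 4.1, identifies them up to coordinate projection. It has two halves.

First, (a) can be strengthened. For every exceptionally regular $M$ and every $q$, the band contains a single analytically parameterized algebraic curve that passes through all levels. After rescaling, this curve continues through $\varepsilon=\infty$ and traverses the band of $(M,-q)$. We call it a spine. No nondegeneracy is assumed. As a result, neither $\max\{1,\sqrt\varepsilon\}$ nor $1+\sqrt\varepsilon$ is the projection of such a band, although both functions have properties (a)–(d).

Second, nothing else is true of the projections, apart from semialgebraicity, closedness, and a growth bound. Every set with these properties and a spine is the projection of the entire band of a strictly copositive LCP. Thus all four matrix classes in [18, Corollary 4.9] have the same projected bands.

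The closest earlier results concern games. Datta [10] proved a universality theorem for totally mixed equilibria. Levy [14] and Vigeral and Viossat [16] represented nonempty compact semialgebraic sets of mixed profiles as projections of equilibrium sets, and Levy also represented continuous semialgebraic functions. We follow their general plan of simulating polynomial arithmetic with auxiliary variables. The answer here is different, since the spine excludes functions with corners. The existence of a spine is related to Dancer's global continuation theory for analytic equations [9], and our proof of it uses Canny's perturbed resultant [6].

The reduction of multiplication to addition and inversion is classical; see, e.g., its use in [1]. The difficulty in our setting is that inversion is not directly available, because a strictly copositive subsystem has a solution for every input. We overcome this by an identity among the roots of a cubic (Lemma 4.1). We then close feedback loops without losing copositivity or creating unwanted solutions (Proposition 4.1).

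Section 2 collects definitions and known tools. Section 3 proves that spines exist. Section 4 contains the characterization and its consequences, and section 5 indicates what remains open.

*Notations:* $R^n_{++}$ is the positive orthant, $e$ is the vector of ones, and $I$ is the identity matrix. We put
$$h(z)=\frac{2z-1}{z(1-z)},\qquad 0<z<1.$$
This is an increasing analytic diffeomorphism onto $R$, and $h(z)=v-1/v$ for $v=z/(1-z)$.

## 2. Preliminaries.

We use the matrix classes of [7]. The matrix $M$ is an $R_0$-matrix if the LCP with $q=0$ has only the zero solution. It is strictly semimonotone if every $0\ne x\ge0$ has an index with $x_i(Mx)_i>0$. It is strictly copositive if $x^TMx>0$ for all such $x$, and we use the same term for quadratic forms.

**DEFINITION 2.1** [18]. *$M$ is exceptionally regular if $M+\beta I$ is an $R_0$-matrix for every $\beta\ge0$.*

Strictly copositive matrices are strictly semimonotone, and the latter are exceptionally regular.

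The substitution $s=\varepsilon^{-1/2}$, $u=sx$ identifies the graph of $\mathcal U(\cdot)$ with the part $s>0$ of
$$\mathcal V(M,q)=\{(s,u)\in R\times R^n_{++}:\ u_i(Mu+sq)_i=1,\ i=1,\dots,n\}.\tag{2}$$
The part $s<0$ corresponds in the same way to the data $(M,-q)$.

**DEFINITION 2.2.** *For $1\le k\le n$, the set*
$$\{(s,u_1,\dots,u_k):\ (s,u)\in\mathcal V(M,q),\ s>0\}$$
*is called a shadow of $(M,q)$. A subset of $R\times R^k_{++}$ is tempered if there is a constant $C$ such that its points satisfy $u_i+1/u_i\le C(1+|s|)$ for all $i$.*

In the original variables, temperedness means that, for some positive constants $c$ and $C$,
$$\frac{c\,\varepsilon}{1+\sqrt\varepsilon}\le x_i\le C(1+\sqrt\varepsilon).$$

A *Nash map* is a real analytic map with semialgebraic graph. A function on a closed cube is *regular* if it is a quotient of real polynomials whose denominator is positive on the cube. See [4] for the Tarski–Seidenberg theorem and other basic facts of real algebraic geometry.

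The following four lemmas are standard.

**LEMMA 2.1.** *For every compact set of $R_0$-matrices there is a constant $C$ with the following property. If $M$ belongs to the set, $p\in R^n$, $u>0$, and $u_i(Mu+p)_i=1$ for all $i$, then $u_i+1/u_i\le C(1+\|p\|)$ for all $i$.*

*Proof.* Suppose that $\|u\|/(1+\|p\|)\to\infty$ along a sequence. A limit point $(\bar M,\bar u)$ of $(M,u/\|u\|)$ satisfies $0\ne\bar u\ge0$, $\bar M\bar u\ge0$, and $\bar u^T\bar M\bar u=0$, which is impossible. This bounds $u$, and hence also $1/u_i=(Mu+p)_i$. □

**LEMMA 2.2** [8, Chapters 3 and 4]. *Let $g_1,\dots,g_n$ be quadratic forms in $(u_0,\dots,u_n)$ having no nontrivial common complex zero with $u_0=0$. Then the system $g_i(1,u)=0$ has $2^n$ complex solutions, counted with multiplicity. The resultant of $g_1,\dots,g_n$ and $\sum_{i=0}^n\xi_iu_i$ is an integer polynomial in $\xi$ and the coefficients of the $g_i$. As a form in $\xi$, it is a nonzero multiple of the product of the $2^n$ forms*
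$$\ell_u(\xi)=\xi_0+\xi_1u_1+\dots+\xi_nu_n$$
*associated with these solutions.*

**LEMMA 2.3** [12]. *A polynomial that is positive on a box $\prod_j[a_j,b_j]$, where $a_j<b_j$, is a linear combination with positive coefficients of products of powers of the functions $z_j-a_j$ and $b_j-z_j$.*

**LEMMA 2.4.** *Every compact semialgebraic set $T$ is the image under an affine map of a compact real algebraic set contained in an open cube $(0,1)^l$.*

*Proof.* By the finiteness theorem [4, section 2.7], $T$ is a finite union of sets $\{z:g_{ij}(z)\ge0,\ j=1,\dots,r\}$ with polynomial $g_{ij}$. The union over $i$ of the sets $\{(z,t):t_j^2=g_{ij}(z),\ j=1,\dots,r\}$ is algebraic and compact, and it projects onto $T$. An affine change of coordinates puts it inside the open cube. □

## 3. Spines and an existence theorem.

The following concept expresses the restriction on $\mathcal U(\cdot)$ that is missing from (a)–(d).

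**DEFINITION 3.1.** *A spine is a Nash map $\gamma=(s(\cdot),u(\cdot)):(0,1)\to R\times R^k_{++}$ with tempered image such that $s(\theta)\to-\infty$ as $\theta\to0$ and $s(\theta)\to+\infty$ as $\theta\to1$.*

The function $s(\cdot)$ need not be monotone, and $\gamma'$ may vanish.

**THEOREM 3.1.** *Let $M$ be exceptionally regular and let $q\in R^n$. Then $\mathcal V(M,q)$ contains the image of a spine. The spine can be chosen one-to-one outside a finite set, and lying on a complex algebraic curve with at most $2^n$ points over each value of $s$.*

*Proof.* Choose $\delta_0>0$ such that all principal minors of $M+\delta I$ are nonzero for $0<\delta\le\delta_0$. For such $\delta$, consider
$$u_i\big((M+\delta I)u+sq\big)_i=1,\qquad i=1,\dots,n.\tag{3}$$
A nontrivial solution of the homogenized system with $u_0=0$ and support $J$ would satisfy $(M+\delta I)_{JJ}u_J=0$. There is no such solution, so Lemma 2.2 applies. The resultant is a real polynomial $R(s,\delta,\xi)$. Divide it by the largest power of $\delta$ that divides it, and then set $\delta=0$. This gives a nonzero real polynomial $R_*(s,\xi)$, homogeneous of degree $2^n$ in $\xi$.

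*Step 1. For real $s$ and $0<\delta\le\delta_0$, the positive solutions of (3) have odd total multiplicity.*

Deform the data of (3) to $(1-t)(M+\delta I)+tI$ and $(1-t)sq$, where $0\le t\le1$. These matrices form a compact set of $R_0$-matrices. By Lemma 2.1, all positive solutions stay in a bounded open set $G$ whose closure lies in $R^n_{++}$. At $t=1$ the equations are $u_i^2=1$. By homotopy invariance, the left-hand side of (3) has degree $1$ on $G$ over $e$.

Replace $e$ by a nearby real vector that is a regular value of the complex polynomial map. The number of solutions in $G$ is then odd. Each positive solution of (3) of multiplicity $\mu$ splits into $\mu$ simple complex solutions, and the nonreal ones occur in conjugate pairs. The claim follows.

*Step 2. If $s$ is real and $R_*(s,\cdot)\ne0$, then the factors $\ell_u$ of $R_*(s,\cdot)$ with $u\in R^n_{++}$ have odd total multiplicity. Each of them satisfies $(s,u)\in\mathcal V(M,q)$.*

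Let $\delta\to0$ along a sequence on which the $2^n$ solutions of (3) converge in complex projective space. By Lemma 2.2, $R_*(s,\cdot)$ is a multiple of the product of the linear forms associated with the limits. Every finite limit solves (3) with $\delta=0$.

Consider the solutions that tend to points of $R^n_{++}$. The nonreal ones occur in conjugate pairs, and the real ones are eventually positive. Conversely, Lemma 2.1 keeps all positive solutions in a compact subset of $R^n_{++}$. The claim now follows from Step 1.

*Step 3. Construction of the curve.*

Write
$$R_*=c(s)\,P(s,\xi)\,H(s,\xi)^2$$
with real polynomials, where $P$ is squarefree and has no nonconstant factor depending only on $s$. Then $P(s,\cdot)\ne0$ for every complex $s$. For all but finitely many $s$, the form $R_*(s,\cdot)$ is nonzero and $P(s,\cdot)$ is squarefree. The linear factors of $P(s,\cdot)$ are then exactly those of odd multiplicity in $R_*(s,\cdot)$.

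The set
$$\Gamma=\{(s,u)\in\mathbb C^{1+n}:\ \ell_u\text{ divides }P(s,\cdot)\}$$
is algebraic, is defined over $R$, and has at most $2^n$ points over each $s$. By Step 2, over all but finitely many real $s$ it has an odd number of points with $u\in R^n_{++}$, and they all lie in $\mathcal V(M,q)$.

Let $X$ be the nonsingular projective model, possibly disconnected, of the one-dimensional part of $\Gamma$. Its real locus is a finite union of circles. Outside finite sets, this locus corresponds bijectively to the real points of $\Gamma$. Let $\Omega$ be its open semialgebraic subset on which $s$ and $u$ are finite and $u>0$. By continuity, all of $\Omega$ is mapped into $\mathcal V(M,q)$. Lemma 2.1 then shows that $|s|\to\infty$ at every boundary point of $\Omega$.

Each component of $\Omega$ is therefore either a circle or an open arc at each end of which $s$ tends to $+\infty$ or $-\infty$. A circle takes a generic value of $s$ an even number of times. So does an arc with the same limit at both ends. Since the total is odd, some arc runs from $s=-\infty$ to $s=+\infty$.

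It remains to parameterize this arc. Embed the real locus of $X$ algebraically in a Euclidean space. Take a smooth diffeomorphism from the circle containing the arc onto the unit circle of $R^2$, approximate it in the $C^1$ norm by a polynomial map, and divide by the norm. The result is a Nash diffeomorphism. By stereographic projection, the arc is Nash diffeomorphic to an open interval, and hence to $(0,1)$. Composing with $(s,u)$ gives the required spine, whose image is tempered by Lemma 2.1. □

## 4. Characterization of the shadows of $\mathcal U(\cdot)$.

We can now state the main result.

**THEOREM 4.1.** *For a set $S\subseteq(0,\infty)\times R^k_{++}$, the following statements are equivalent.*

(i) *$S$ is a shadow of some $(M,q)$ with $M$ strictly copositive.*

(ii) *$S$ is a shadow of some $(M,q)$ with $M$ exceptionally regular.*

(iii) *$S$ is semialgebraic, tempered, and closed in $(0,\infty)\times R^k_{++}$, and there is a spine $\gamma$ such that $\gamma(\theta)\in S$ whenever $s(\theta)>0$.*

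The proof is given in section 4.3, after two constructions.

### 4.1. Cells and regular functions.

A *cell* with gain $K>0$ and inputs $g_1,\dots,g_r$, where $r\in\{1,2\}$, is the system
$$x_i>0,\qquad x_i\big(K(x_1+\dots+x_r)+g_i\big)=1,\qquad i=1,\dots,r.\tag{4}$$
These are the stationarity conditions of
$$\tfrac K2\Big(\sum_i x_i\Big)^2+\sum_i g_ix_i-\sum_i\log x_i.$$
This function has a positive definite Hessian and compact sublevel sets in $R^r_{++}$. Hence (4) has exactly one solution for all real inputs, and the solution depends continuously on them.

Fix $m\ge1$ and let $\mathbb I=[0,1]^{m+1}$, with coordinates $z_0,\dots,z_m$. On its interior put $v_j=z_j/(1-z_j)$. We call $1$, $v_j$, and $1/v_j$ the *basic functions*. A *circuit* is a finite list of cells of gain $1$ in which every input is a linear combination, with constant coefficients, of basic functions and variables of earlier cells. The variables of a circuit are thus functions of $z$.

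Let $\mathcal C$ be the vector space spanned by the basic functions and the variables of all circuits. Since circuits can be concatenated, finitely many members of $\mathcal C$ can always be obtained from a single circuit. Put
$$\mathcal I=\{g\in\mathcal C:\ g>0,\ 1/g\in\mathcal C\}.$$
This set contains the basic functions and is closed under reciprocals and positive multiples. The next lemma is the key to the construction.

**LEMMA 4.1.** *If $a,b\in\mathcal I$, then $a+b\in\mathcal I$.*

*Proof.* The functions $A=a+b$ and $c=a-1/a+1/b$ belong to $\mathcal C$. The equation
$$\mu-c=\frac1\mu+\frac1{\mu-A}\tag{5}$$
has one root in each of the intervals $(-\infty,0)$, $(0,A)$, and $(A,\infty)$. The middle root is $a$. Call the other two $\mu_-$ and $\mu_+$.

By (5), the cell with inputs $(c,c-A)$ has the solution $\big(1/\mu_+,\,1/(\mu_+-A)\big)$. The cell with inputs $(-c,A-c)$ has the solution $\big(-1/\mu_-,\,1/(A-\mu_-)\big)$. Thus $1/\mu_\pm\in\mathcal C$.

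Clearing denominators in (5) gives
$$\mu^3-(c+A)\mu^2+(cA-2)\mu+A=0.$$
The reciprocals of the roots of this cubic sum to $2/A-c$. Therefore
$$\frac2{a+b}=c+\frac1a+\frac1{\mu_-}+\frac1{\mu_+}\in\mathcal C.\qquad□$$

**LEMMA 4.2.** *Every regular function on $\mathbb I$ belongs to $\mathcal C$.*

*Proof.* Let $\mathcal B$ consist of the functions $b$ such that $C+b\in\mathcal I$ and $C-b\in\mathcal I$ for some constant $C>0$. By Lemma 4.1, every larger constant works too, and $\mathcal B$ is a subspace of $\mathcal C$ containing the constants. We also have
$$\frac1{\eta+g}\in\mathcal B\qquad\text{for }g\in\mathcal I,\ \eta>0.\tag{6}$$
Indeed, this function belongs to $\mathcal I$, and so does
$$\frac1\eta-\frac1{\eta+g}=\frac1{\eta+\eta^2/g}.$$
In particular, $z_j=1/(1+1/v_j)$ and $1-z_j=1/(1+v_j)$ belong to $\mathcal B\cap\mathcal I$.

Let $C\pm b\in\mathcal I$. Then
$$C^2-b^2=2C\Big(\frac1{C+b}+\frac1{C-b}\Big)^{-1}\in\mathcal I.$$
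Hence $b^2\in\mathcal C$, and so $g=(C+b)(C+1+b)\in\mathcal C$. Since $1/g=1/(C+b)-1/(C+1+b)$, we have $g\in\mathcal I$. Consequently,
$$b^2+3C^2+2C=g+(2C+1)(C-b)\in\mathcal I.$$
Thus $b^2\in\mathcal B$. By polarization, $\mathcal B$ is an algebra, and it contains all polynomials.

Finally, let $p$ be a polynomial that is positive on $\mathbb I$. Choose $\eta>0$ with $p-\eta>0$ on $[-\eta,1+\eta]^{m+1}$. By Lemma 2.3, $p-\eta$ is a positive combination of products of the factors $\eta+z_j$ and $\eta+(1-z_j)$. These factors lie in $\mathcal B$, and by (6) so do their reciprocals. Each product therefore lies in $\mathcal I$, and hence $p-\eta\in\mathcal I$. Applying (6) again gives $1/p\in\mathcal B$. So $\mathcal B$ contains every regular function. □

### 4.2. Strictly copositive systems.

Put $\Delta=z_0(1-z_0)$. If $s=h(z_0)$, then
$$1/\Delta=2+v_0+1/v_0=2+\sqrt{s^2+4}.\tag{7}$$

**PROPOSITION 4.1.** *Let $F_1,\dots,F_m$ be regular on $\mathbb I$ and satisfy*
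$$F_j=(2z_j-1)\Delta\qquad\text{whenever }z_j\in\{0,1\}.\tag{8}$$
*Then there are a strictly copositive matrix $M$ and a vector $q$ such that*
$$(s,u)\mapsto\Big(h^{-1}(s),\frac{u_1}{1+u_1},\dots,\frac{u_m}{1+u_m}\Big)$$
*is a homeomorphism from $\mathcal V(M,q)$ onto the set of common zeros of the $F_j$ in the interior of $\mathbb I$.*

*Proof.* By (8), the numerator of $F_j-(2z_j-1)\Delta$ is divisible by $z_j(1-z_j)$. Thus
$$F_j=(2z_j-1)\Delta-z_j(1-z_j)b_j$$
with $b_j$ regular. In the interior of $\mathbb I$, the equation $F_j=0$ is equivalent to $h(z_j)=b_j/\Delta$. Choose $C>\max_j\max_{\mathbb I}|b_j|$. By Lemma 4.2, a single circuit yields all the regular functions $r_j^\pm=\Delta/(C\pm b_j)$.

*Step 1. The equations.* We use three groups of cells.

Group I has the variables $w,v_0,\bar v_0$ and the equations
$$w^2=1,\qquad v_0(v_0-s)=1,\qquad\bar v_0(\bar v_0+s)=1.$$

Group II starts with the cells
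$$v_j(v_j-g_j)=1,\qquad\bar v_j(\bar v_j+g_j)=1,\qquad\text{where }g_j=\tfrac12(x_j^+-x_j^-),\quad j=1,\dots,m.$$
These are followed by the circuit, with the basic functions $1,v_j,1/v_j$ replaced by the variables $w,v_j,\bar v_j$. Each $r_j^\pm$ is now a linear form in the variables of groups I and II.

Group III consists of $m$ cells with a common gain $K$, to be chosen later:
$$x_j^\pm\Big(K(x_j^++x_j^-)+r_j^\pm-2KC(2w+v_0+\bar v_0)\Big)=1.$$

The whole system has the form (2) for some data $(M',q')$. In any positive solution, $w=1$ and $\bar v_j=1/v_j$ for $0\le j\le m$, whatever the values of the $g_j$. Put $z_j=v_j/(1+v_j)$, so that $s=h(z_0)$ and $g_j=h(z_j)$. By uniqueness in (4), the circuit variables take their intended values at $z$. By (7) and uniqueness again,
$$x_j^\pm=(C\pm b_j(z))/\Delta.$$
Hence $h(z_j)=g_j=b_j(z)/\Delta$.

Conversely, these formulas assign a solution to each common zero $z$, and they do so continuously. Thus $(M',q')$ has the required solution set for every $K>0$.

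*Step 2. Weights.* For a cell $c$, put $Q_c(u)=\sum_{i\in c}u_i(M'u)_i$. We claim that $K$ and positive integers $N_c$ can be chosen so that $\sum_cN_cQ_c$ is strictly copositive.

We use the following consequence of the compactness of the unit simplex. Suppose that a quadratic form $Q$ is positive at all $0\ne u\ge0$ with $u_J=0$, and that $Q'$ is a strictly copositive form in the variables $u_J$. Then $Q+NQ'$ is strictly copositive for all large $N$.

First restrict to vectors supported on group II. On vectors supported on a cell $c$ and the later cells of this group, $Q_c=(\sum_{i\in c}u_i)^2$. We can therefore choose the weights of group II from the last cell to the first so that the sum is strictly copositive on this group. These weights do not depend on $K$.

Next allow group III as well, with weights $1$. As long as the variables of group I vanish, the sum equals a form independent of $K$ plus $K\sum_j(x_j^++x_j^-)^2$. It is strictly copositive for large $K$, and we fix such a $K$.

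Finally, the forms of group I are $w^2$, $v_0^2$, and $\bar v_0^2$. A large common weight for them proves the claim.

*Step 3. Replication.* Replace each cell $c$ by $N_c$ copies. In every input, replace each variable by the mean of its copies. Let $(M,q)$ be the resulting data, with one copy of each of $v_1,\dots,v_m$ listed first.

All copies of a cell have the same inputs, so they agree in any positive solution. The solution set is therefore unchanged, apart from repeated coordinates.

Let $0\ne u\ge0$, and let $\tilde u$ be its vector of means, so that $0\ne\tilde u\ge0$. The input terms of the copies of $c$ contribute to $u^TMu$ exactly $N_c$ times the input terms of $Q_c(\tilde u)$. By convexity, their squared sums contribute at least $N_c$ times the corresponding term of $Q_c(\tilde u)$. Hence
$$u^TMu\ge\sum_cN_cQ_c(\tilde u)>0.\qquad□$$

### 4.3. Proof of the characterization.

We need to separate one branch of an algebraic function from the others. The next lemma is an elementary one-variable version of the Artin–Mazur description of Nash functions [4, Chapter 8].

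**LEMMA 4.3.** *Let $\psi$ be a Nash function on an open interval containing $[0,1]$. There are a polynomial $B(\theta,y)$ and a regular function $P$ on $[0,1]^2$ with the following properties.*

(i) *$P(\theta,0)=-1$ and $P(\theta,1)=1$.*

(ii) *For each $\theta\in[0,1]$, the function $P(\theta,\cdot)$ has exactly one zero $y\in[0,1]$, and $B(\theta,y)=\psi(\theta)$ at this zero.*

(iii) *$B(0,y)=\psi(0)$ and $B(1,y)=\psi(1)$ for all $y$.*

*Proof.* Let $p(\theta,Y)$ be a nonzero polynomial of least degree in $Y$ with $p(\theta,\psi(\theta))\equiv0$. Then $p_Y(\theta,\psi(\theta))$ is not identically zero. Write it as $dE$, where $d$ is a polynomial and $E$ is analytic and positive on $[0,1]$. Put $d_1=\theta(1-\theta)d$. Taylor's formula gives
$$p(\theta,\psi+d_1t)=d\,d_1\,t\,\big(E+tG(\theta,t)\big),$$
where $G$ is a polynomial in $t$ with analytic coefficients. Choose $\eta>0$ such that $E+tG>0$ for $\theta\in[0,1]$ and $|t|\le2\eta$.

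Hermite interpolation gives a polynomial $r$ for which $\rho=(\psi-r)/d_1$ is analytic on $[0,1]$. By the Weierstrass theorem, we can add a polynomial multiple of $d_1$ to $r$ so that $|\rho|<\eta$. Set
$$B=r+\eta d_1(2y-1),\qquad\tilde P=\frac{p(\theta,B)}{d\,d_1}.$$
With $t=\eta(2y-1)-\rho$, we have $B=\psi+d_1t$ and $\tilde P=t(E+tG)$. The first identity gives (iii).

The coefficients of $\tilde P$, viewed as a polynomial in $y$, are rational in $\theta$ and analytic on $[0,1]$. Thus $\tilde P$ is regular. It has the sign of $t$, so it is negative at $y=0$, is positive at $y=1$, and satisfies (ii). Multiplying it by the positive regular function
$$\frac{y}{\tilde P(\theta,1)}-\frac{1-y}{\tilde P(\theta,0)}$$
gives $P$. □

*Proof of Theorem 4.1.* Clearly (i) implies (ii).

Assume (ii). The shadow is semialgebraic by the Tarski–Seidenberg theorem and tempered by Lemma 2.1. The same lemma shows that the part of $\mathcal V(M,q)$ over any compact $s$-interval is compact, so the shadow is closed. Projecting the spine of Theorem 3.1 gives (iii).

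Now assume (iii). We prove (i) in three steps.

*Step 1. Compactification.* Define
$$\Psi(s,u)=\big(z_0,\ \Delta\,(u_1-1/u_1),\dots,\Delta\,(u_k-1/u_k)\big),\qquad z_0=h^{-1}(s).$$
This is a Nash diffeomorphism from $R\times R^k_{++}$ onto $(0,1)\times R^k$. By (7), it maps tempered sets to bounded sets. The closure $T$ of $\Psi(S)$ is therefore compact and semialgebraic. Since $S$ is closed,
$$T\cap\{1/2<z_0<1\}=\Psi(S).\tag{9}$$

The components $\psi_0,\dots,\psi_k$ of $\Psi\circ\gamma$ are bounded Nash functions on $(0,1)$. At both endpoints they have convergent Puiseux expansions with nonnegative exponents. Let $N$ be a common denominator of these exponents, and reparameterize $\gamma$ by
$$\theta\mapsto\frac{\theta^N}{\theta^N+(1-\theta)^N}.$$
The $\psi_i$ then extend as Nash functions to a neighborhood of $[0,1]$. Moreover, $\psi_0(0)=0$, $\psi_0(1)=1$, and $0<\psi_0<1$ in between. Let $B_i$ and $P_i$ be given by Lemma 4.3 for $\psi_i$.

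*Step 2. The spine.* Take the cube with coordinates $z_0,z_1,\dots,z_k,\theta,y_0,\dots,y_k$. To each coordinate other than $z_0$, assign one of the following functions:
$$\begin{aligned}
F_{z_i}&=(2z_i-1)\Delta-z_i(1-z_i)B_i(\theta,y_i),&&1\le i\le k,\\
F_\theta&=\big(B_0(\theta,y_0)-z_0\big)\big((1-\theta)(1-z_0)+\theta z_0\big),\\
F_{y_i}&=\Delta\,P_i(\theta,y_i),&&0\le i\le k.
\end{aligned}\tag{10}$$
They satisfy (8), by parts (i) and (iii) of Lemma 4.3. By part (ii), they have exactly one common zero in the open cube for each $\theta\in(0,1)$. At this zero,
$$z_0=\psi_0(\theta),\qquad\Delta\,h(z_i)=\psi_i(\theta),\quad i=1,\dots,k.$$
Proposition 4.1 therefore gives a strictly copositive problem whose set $\mathcal V$ is parameterized bijectively by $\theta$, with $(s,u_1,\dots,u_k)=\gamma(\theta)$.

*Step 3. The rest of $S$.* By Lemma 2.4, $T=L(A)$, where $A\subset(0,1)^l$ is compact and algebraic and $L=(L_0,\dots,L_k)$ is affine. Add coordinates $t_0$ and $t=(t_1,\dots,t_l)$, with the functions
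$$F_{t_j}=(2t_j-1)\Delta,\qquad0\le j\le l.$$
Call $\theta$, the $y_i$, and the $t_j$ *auxiliary* coordinates. The algebraic set
$$Z=\{\theta=y_0=\dots=y_k=\tfrac12,\ \ t_0=\tfrac14,\ \ t\in A,\ \ z_0=L_0(t)\}$$
is the zero set of a polynomial $p\ge0$. Let $\pi$ be the product of $\zeta(1-\zeta)$ over all auxiliary coordinates $\zeta$. Since $\pi>0$ on $Z$, the function
$$\lambda=\frac p{p+\pi}$$
is regular on the closed cube. It vanishes exactly on $Z$, and it equals $1$ whenever an auxiliary coordinate is $0$ or $1$.

Multiply the function assigned to each auxiliary coordinate by $\lambda$. In $F_{z_i}$, replace $B_i$ by
$$b_i=(4t_0-1)B_i(\theta,y_i)+(2-4t_0)L_i(t).$$
Condition (8) is preserved. The common zeros in the open cube are of two kinds.

*Case 1: $\lambda\ne0$.* Then all $t_j$ equal $1/2$, so $b_i=B_i$. These zeros are exactly those of Step 2.

*Case 2: $\lambda=0$.* These zeros are the points of $Z$ in the open cube with $\Delta\,h(z_i)=L_i(t)$ for $i=1,\dots,k$.

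Consequently, as $z$ ranges over the common zeros, the vector $(z_0,\Delta h(z_1),\dots,\Delta h(z_k))$ ranges over
$$\Psi\big(\gamma((0,1))\big)\ \cup\ \big(T\cap\{z_0<1\}\big).$$
By (9) and the hypothesis on $\gamma$, the part of this set with $z_0>1/2$ is $\Psi(S)$. Since $z_0>1/2$ means $s>0$, Proposition 4.1 yields (i). □

### 4.4. Consequences for properties (a)–(d).

We begin with the single-valued case. If $M$ is exceptionally regular and $\mathcal U(\cdot)$ is single-valued, then it is continuous, because it is locally bounded and has a closed graph.

**COROLLARY 4.1.** *For a function $\varphi:(0,\infty)\to R^k_{++}$, the following statements are equivalent.*

(i) *$\varphi$ consists of the first $k$ coordinates of the central path of a strictly copositive LCP with single-valued $\mathcal U(\cdot)$.*

(ii) *The same holds for an exceptionally regular LCP.*

(iii) *Some spine passes through each level $s>0$ exactly once, at the point $(s,\,s\varphi(s^{-2}))$.*

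*Proof.* Clearly (i) implies (ii). Under (ii), the spine of Theorem 3.1 takes all but finitely many values $s>0$ only once. If the nonconstant analytic function $s(\cdot)$ took a positive value twice, it would take a whole interval of positive values at least twice. Hence (iii) holds. Step 2 of the preceding proof shows that (iii) implies (i). □

*Example 4.1.* Neither $\varphi(\varepsilon)=1+\sqrt\varepsilon$ nor $\varphi(\varepsilon)=\max\{1,\sqrt\varepsilon\}$ is the projection of $\mathcal U(\cdot)$ for an exceptionally regular matrix. In the first case, a spine would satisfy $u=1+s$ on an interval, and hence identically, which contradicts $u>0$. In the second case, it would satisfy both $u\equiv1$ and $u\equiv s$.

In contrast, the two-valued mapping $\varepsilon\mapsto\{\sqrt\varepsilon,\,1+\sqrt\varepsilon\}$ does occur, since it has the spine $u\equiv1$.

**COROLLARY 4.2.** *Each of the following occurs for some strictly copositive LCP.*

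(i) *Every $\mathcal U(\varepsilon)$ is homeomorphic to a prescribed nonempty compact real algebraic set.*

(ii) *The projection of $\mathcal U(1)$ is a prescribed nonempty compact semialgebraic set $A\subset R^k_{++}$, while the projection of $\mathcal U(\varepsilon)$ is a single point for every $\varepsilon\ne1$.*

(iii) *For a prescribed integer $r\ge1$, the mapping $\mathcal U(\cdot)$ is single-valued and $x_1(\varepsilon)=1+(1+o(1))\,\varepsilon^{1/(2r)}$ as $\varepsilon\to0$.*

*Proof.* (i) After an affine change of coordinates, the set lies in $(0,1)^m$ and contains the center of this cube. Write it as the zero set of a polynomial $p\ge0$, and put $\pi=\prod_{j=1}^mz_j(1-z_j)$. Apply Proposition 4.1 to $F_j=(2z_j-1)\Delta\,p/(p+\pi)$.

(ii) Fix $a\in A$ and apply Theorem 4.1 to $S=((0,\infty)\times\{a\})\cup(\{1\}\times A)$.

(iii) Apply Corollary 4.1 to the graph of $u=\rho+\rho^{1-1/r}$, where $\rho=\sqrt{1+s^2}$. This gives
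$$x_1(\varepsilon)=\sqrt{1+\varepsilon}\,\Big(1+\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^{1/(2r)}\Big).\qquad□$$

Taking a circle in (i) shows that a band need not contain any nondegenerate point. Part (iii) shows that the theorem of Stoer and Wechs does not extend to strictly copositive matrices, even with $\sqrt\varepsilon$ replaced by any other fixed root of $\varepsilon$.

Our last result measures how far (d) can be improved in a given dimension. The worst Hölder exponent is exponentially small in $n$.

**THEOREM 4.2.** *If $M\in R^{n\times n}$ is exceptionally regular and $\mathcal U(\cdot)$ is single-valued, then at every $\varepsilon_0>0$,*
$$\|x(\varepsilon)-x(\varepsilon_0)\|=O\big(|\varepsilon-\varepsilon_0|^{2^{-n}}\big).$$
*For every $n=2r+1\ge3$, there is a strictly semimonotone LCP with single-valued $\mathcal U(\cdot)$ and integer data of modulus at most $3$ for which no exponent larger than $3^{-r}$ is valid at $\varepsilon_0=1$.*

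*Proof.* By Theorem 3.1, the rescaled path lies on an algebraic curve with at most $2^n$ sheets over the $s$-line. Its one-sided Puiseux expansions therefore have denominators at most $2^n$. This proves the estimate.

For the example, take the equation $w^2=1$ and, for $j=1,\dots,r$, the equations
$$a_j(a_j+2b_j-2w+g_j)=1,\qquad b_j(2a_j+b_j-2w-g_j)=1,$$
where $g_1=s-w$ and $g_{j+1}=b_j-a_j$. The matrix is block lower triangular with entrywise positive diagonal blocks, so it is strictly semimonotone.

Drop the index $j$, and put $\sigma=a+b$ and $D=b-a$. Adding and subtracting the expressions for $1/a$ and $1/b$ gives
$$\frac1{ab}=3-\frac4\sigma,\qquad g=D\Big(1-\frac2\sigma\Big).$$
Thus $\sigma>4/3$ and
$$D^2=\sigma^2-\frac4{3-4/\sigma}.$$
The right-hand side increases strictly in $\sigma$, and it vanishes at $\sigma=2$ with derivative $8$. Hence $\sigma\ge2$ is an increasing function of $|D|$, and $g$ is a strictly increasing function of $D$ with $g\sim D^3/16$ at $0$.

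Each block therefore has at most one positive solution for a given input, and Theorem 3.1 gives existence. Iterating $D\sim(16g)^{1/3}$ yields
$$|b_r-a_r|\sim c\,|s-1|^{3^{-r}}\qquad\text{as }s\to1,$$
with $c>0$. Since $x=u/s$ and $s=\varepsilon^{-1/2}$, the assertion follows. □

## 5. Conclusions.

For affine maps with an exceptionally regular matrix, the conclusions of Zhao and Isac can be strengthened to a closed semialgebraic graph, a two-sided growth bound, and the existence of a spine. Theorem 4.1 shows that this list is complete for coordinate projections. It remains complete for every matrix class between the strictly copositive and the exceptionally regular matrices.

The construction uses auxiliary variables, and we have not bounded their number. It also produces nonsymmetric matrices, so it does not settle the symmetric case, in which $\mathcal U(\varepsilon)$ is the set of stationary points of the logarithmic barrier function of a quadratic program. Finally, Theorem 4.2 places the worst Hölder exponent in odd dimension $n$ between $2^{-n}$ and $3^{-(n-1)/2}$. Its exact value remains open.
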